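\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sz}[1]{\langle #1\rangle}
\newcommand{\hf}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\bf Ces\`aro and Abel Limits inside the Duality Gap: Existence for Typical Control Ranges in Systems with Invariant Faces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} We study long run optimal control of systems whose state space is a domain with corners and has invariant faces, as in Lotka--Volterra and replicator dynamics. The control set and a compact viable state constraint grow with a parameter $\rho$, and we assume that an increase of $\rho$ allows small errors in logarithmic coordinates to be corrected. This holds if every per capita growth rate can be perturbed independently, however weakly. We prove that, for each interior initial state and all but countably many $\rho$, the Ces\`aro and Abel limits of the optimal values exist for every continuous cost. Both are minima of linear functionals over one self-similar set of measure-valued functions. The two limits need not be equal. For an open set of planar systems and a positive measure set of initial states, they differ at typical small $\rho$, and both lie strictly between the values of the associated primal and dual linear programs.

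\section{Introduction}

The subject of this paper is the existence of the Ces\`aro and Abel limits of optimal values in problems where these limits may be different. We prove an existence theorem, valid in any dimension, for systems with invariant faces that satisfy a local correction condition. It applies to all but countably many sizes of the control range. We also show that in this class the linear programming (LP) duality gap can persist under perturbations of the system.

Convergence of optimal values is known under controllability conditions \cite{Ar}, on suitable parts of the state space described through control sets \cite{Gr}, and under nonexpansivity \cite{QR}. A formula for uniform limits is given in \cite{BQR}. The LP approach to the non-ergodic case was developed by Borkar, Gaitsgory and Shvartsman \cite{BG,BGS,GS}. Our starting point is \cite{GS}. Under regularity assumptions, it places all cluster points of the optimal values between the values of an infinite dimensional LP problem and of its dual, so that the limits exist when the duality gap vanishes.

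Each of these existence results also makes the two limits equal. So does any argument that yields uniform convergence \cite{LS,OV}. Problems with different limits have been constructed and solved individually \cite{LS,OV,QR,Sh}, but we know of no general existence theorem that allows for this behavior.

Consider the control system
\begin{equation}\label{sys}
y'(t)=f(y(t),u(t)),\qquad u(t)\in U,\qquad y(t)\in Y .
\end{equation}
Here $U$ is a compact metric space, $Y\subset\R^m$ is compact, and $f:\R^m\times U\to\R^m$ is continuous and locally Lipschitz in $y$, uniformly in $u$. A pair $(y(\cdot),u(\cdot))$ with measurable $u(\cdot)$ that satisfies (\ref{sys}) on $[0,\infty)$ is an {\em admissible process}. The system is {\em viable} on $Y$ if such a process starts at every point of $Y$. For a continuous cost $k$, put
\begin{equation}\label{values}
V_T(y_0):=\inf\frac1T\int_0^Tk(y(t),u(t))\,dt,\qquad
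h_\lambda(y_0):=\inf\lambda\int_0^\infty e^{-\lambda t}k(y(t),u(t))\,dt,
\end{equation}
where the infima are over admissible processes with $y(0)=y_0$. Under viability, $V_T$ is unchanged if the constraint is imposed on $[0,T]$ only. The Ces\`aro and Abel limits are $\lim_{T\to\infty}V_T(y_0)$ and $\lim_{\lambda\downarrow0}h_\lambda(y_0)$.

The model case for our results is the controlled Kolmogorov system
\begin{equation}\label{kolm}
y_i'=y_i\,\big(b_i(y,a)+v_i\big),\quad i=1,\dots,m,\qquad a\in A,\quad |v|\le\rho ,
\end{equation}
in the nonnegative orthant, with control $u=(a,v)$. No structure is imposed on the rates $b_i$, and $\rho$ may be arbitrarily small, so the system need not be controllable or nonexpansive. For $\rho=0$ the limits can fail to exist on an open set of initial states, because time averages diverge near an attracting heteroclinic cycle \cite{Ga,ML}. Theorem \ref{main} shows that, with compact viable constraints that expand with $\rho$, the limits exist at each positive initial state for all but countably many $\rho>0$ for which this state is feasible.

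The main step is to show that a process on a long horizon can be imitated on {\em every} other long horizon if $\rho$ is slightly increased. Closing and repeating nearly periodic pieces is not enough for this. Near a heteroclinic cycle, $\log y(t)$ spirals outwards and has no such pieces. We therefore also repeat pieces that nearly close up after a dilation, and we handle nested spirals by induction on the dimension.

Several ingredients have precedents. Enlarging the control range and discarding countably many parameter values is a device of Colonius and Kliemann \cite{CK}, and our correction condition is a uniform relative of their inner pair condition. Logarithmic coordinates are standard in the study of time averages of (\ref{kolm}); see \cite{Ga}. The repetition of cycles is modeled on pumping arguments for one-counter automata \cite{VP}. Scaling limits for boundary-dependent dynamics in an orthant were obtained for queueing systems in \cite{DE}, by subadditivity and under a communication condition that is not available here.

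Section 2 recalls the LP problems and introduces rescaled occupational measures. Section 3 contains the assumptions and the main results. The imitation property is proved in Section 4. Section 5 gives an example with a persistent duality gap and an example showing that exceptional pairs of parameters and initial states do occur.

\section{Rescaled Occupational Measures and the LP Bounds}

Throughout, $|\cdot|$ is the maximum norm and gradients are row vectors. Let $W$ be the set of probability measures $\gamma$ on $Y\times U$ such that $\int\nabla\phi\,f\,d\gamma=0$ for all $\phi\in C^1$. The primal value of \cite{BG,GS} is $k^*(y_0):=\inf\int k\,d\gamma$. The infimum is over those $\gamma\in W$ for which some finite nonnegative measure $\xi$ on $Y\times U$ satisfies
\begin{equation}\label{primal}
\int\phi\,d\gamma-\phi(y_0)=\int\nabla\phi\,f\,d\xi\qquad\forall\,\phi\in C^1 .
\end{equation}
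The dual value $d^*(y_0)$ is the supremum of the numbers $\mu$ for which some $\psi,\eta\in C^1$ satisfy
\begin{equation}\label{dual}
k(y,u)+\psi(y_0)-\psi(y)+\nabla\eta(y)f(y,u)\ge\mu,\qquad \nabla\psi(y)f(y,u)\ge0
\end{equation}
on $Y\times U$. We return to these values in Section 5.

An occupational measure does not record the order in which different regimes are used, and this order matters when the two limits differ. We therefore keep the slow time $s=t/T$ as a variable. Let $\mathcal R$ be the set of measurable families $\gamma=(\gamma_s)_{s\ge0}$ of probability measures on $Y\times U$, identified when they agree a.e. Give $\mathcal R$ the weakest topology in which all the functionals
$$
\Phi_{\theta,q}(\gamma):=\int_0^\infty\theta(s)\int_{Y\times U}q\,d\gamma_s\,ds,\qquad \theta\in L^1(0,\infty),\quad q\in C(Y\times U),
$$
are continuous. This is the usual topology of relaxed controls, and it is compact and metrizable (see \cite{Wa}). Fix a compatible metric ${\rm dist}\le1$, and let the distance to the empty set be $2$.

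Denote by $\M_T(y_0)\subset\mathcal R$ the set of families of Dirac measures $s\mapsto\delta_{(y(Ts),u(Ts))}$ generated by admissible processes starting at $y_0$. For a weight $\theta\in L^1(0,\infty)$, define
$$
V_{\theta,T}(y_0):=\inf_{\gamma\in\M_T(y_0)}\Phi_{\theta,k}(\gamma).
$$
The weight $1_{[0,1]}$ gives $V_T(y_0)$, and the weight $e^{-s}$ gives $h_{1/T}(y_0)$.

\section{Existence of the Ces\`aro and Abel Limits}

Let $r_1,\dots,r_n\in C^2(\R^m)$, and put
$$
D:=\{y:\ r_i(y)\ge0\ \ \forall i\},\qquad D^\circ:=\{y:\ r_i(y)>0\ \ \forall i\}.
$$
We assume that $Y\subset D$. We consider nonempty compact sets $Y_\rho\subset Y$ and $U_\rho\subset U$, indexed by $\rho$ in an open interval $I$. A superscript $\rho$ means that $Y_\rho,U_\rho$ replace $Y,U$ in (\ref{sys}). In particular, $\M^\rho_T(y_0)\subset\mathcal R$, and this set is empty if $y_0\notin Y_\rho$. Our first two assumptions are as follows.

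(A1) At each $y\in D$, the gradients $\nabla r_i(y)$ with $r_i(y)=0$ are linearly independent. There are continuous functions $g_i$ such that
$$
\nabla r_i(y)f(y,u)=r_i(y)\,g_i(y,u)\qquad\hbox{on } D\times U .
$$

(A2) The system with controls in $U_\rho$ is viable on $Y_\rho$. If $\rho<\rho'$, then $U_\rho\subset U_{\rho'}$ and $Y_{\rho'}$ is a neighborhood of $Y_\rho$ relative to $D$.

By (A1), a solution that starts in $D^\circ$ stays there. Put
$$
Z(y):=(y,\log r_1(y),\dots,\log r_n(y)),\qquad G:=(f,g_1,\dots,g_n).
$$
Such a solution satisfies $\frac{d}{dt}Z(y)=G(y,u)$. A {\em $\delta$-process} is a Lipschitz curve $y(\cdot)$ in $Y\cap D^\circ$, together with a measurable $u(\cdot)$, such that $|\frac d{dt}Z(y)-G(y,u)|\le\delta$ a.e. The third assumption is the correction condition.

(A3) For any $\rho<\rho'$ and $\ve>0$ there is $\delta>0$ with the following property. For every $\delta$-process $(y,u)$ on $[0,1]$ with $u(t)\in U_\rho$, there is a solution of $\tilde y'=f(\tilde y,\tilde u)$, $\tilde u(t)\in U_{\rho'}$, that has the same two end points as $y$ and such that $\tilde y(t),\tilde u(t)$ are within $\ve$ of $y(t),u(t)$ for a.e.\ $t$.

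\begin{proposition}\label{rank}
Let {\rm (A1)} hold. Let $I\subset(0,\bar\rho)$, $U=A\times\bar\rho\,\mathbb B$ and $U_\rho=A\times\rho\,\mathbb B$, where $\mathbb B$ is the unit ball of a finite dimensional normed space. Suppose that $G(y,a,v)=G_0(y,a)+F(y)v$, where the matrix $F(y)$ is continuous and has rank $m$ on $Y$. Then {\rm (A3)} holds.
\end{proposition}

{\bf Proof.} For $y\in Y\cap D^\circ$, all the vectors $G(y,u)=Z'(y)f(y,u)$ lie in the $m$-dimensional range of $Z'(y)$. Hence $F(y)$ has the same range. The error $e=\frac d{dt}Z(y)-G(y,u)$ of a $\delta$-process lies in this range too, so $e=F(y)F(y)^+e$. The pseudoinverse $F^+$ is bounded on $Y$, because the rank is constant. For small $\delta$ it suffices to keep $y$ and $a$ and to replace $v$ by $v+F(y)^+e$. \hf

\begin{remark}{\rm
For system (\ref{kolm}), take $r_i(y)=y_i$. Then (A1) holds, and $F$ contains an identity block, so (A3) holds. The same is true for the replicator system
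$$
p_i'=p_i\Big(\pi_i(p,a)+v_i-\sum_jp_j(\pi_j(p,a)+v_j)\Big),\qquad i=0,\dots,m,
$$
on the $m$-dimensional simplex, since the kernel of $F$ consists of the constant vectors. When $D$ is compact, as it is here, (A2) holds with $Y_\rho=D$. In general, (A2) allows the enlarged constraint sets used in \cite{GS}, intersected with $D$, provided that they are viable.}
\end{remark}

\begin{theorem}\label{main}
Under assumptions {\rm (A1)--(A3)} there is a set of pairs $(\rho,y_0)\in I\times D^\circ$, called regular, which does not depend on the cost and has the following properties.

{\rm (a)} For every $y_0\in D^\circ$, the pair $(\rho,y_0)$ is regular for all but countably many $\rho$.

{\rm (b)} For all but countably many $\rho$, the points $y_0$ for which $(\rho,y_0)$ is regular form a dense $G_\delta$ subset of $D^\circ$ of full Lebesgue measure.

{\rm (c)} Let $(\rho,y_0)$ be regular and $y_0\in Y_\rho$. As $T\to\infty$, the sets $\M^\rho_T(y_0)$ converge in the Hausdorff distance to a nonempty compact set $\LL$. This set is invariant under the dilations $(\gamma_s)\mapsto(\gamma_{cs})$, $c>0$, and its elements satisfy $\gamma_s\in W$ for a.e.\ $s$. For every continuous $k$ and every $\theta\in L^1(0,\infty)$,
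\begin{equation}\label{lim}
\lim_{T\to\infty}V^\rho_{\theta,T}(y_0)=\min_{\gamma\in\LL}\Phi_{\theta,k}(\gamma).
\end{equation}

{\rm (d)} In the situation of {\rm (c)}, the limits $V=\lim_{T\to\infty}V^\rho_T(y_0)$ and $h=\lim_{\lambda\downarrow0}h^\rho_\lambda(y_0)$ exist, and $V\le h$. They are equal if and only if some $\gamma\in\LL$ satisfies $\int k\,d\gamma_s=V$ for a.e.\ $s$.
\end{theorem}

The theorem rests on the following comparison, which is proved in Section 4. It has no exceptional parameters, and it assumes no relation between the two sequences of horizons.

\begin{theorem}\label{comp}
Let {\rm (A1)--(A3)} hold, and let $\rho<\rho'$ and $y_0\in D^\circ$. Suppose that $y_\nu,y'_\nu\to y_0$, that $T_\nu,T'_\nu\to\infty$, and that $\gamma^\nu\in\M^\rho_{T_\nu}(y_\nu)$. Then
$$
{\rm dist}\big(\gamma^\nu,\M^{\rho'}_{T'_\nu}(y'_\nu)\big)\to0 .
$$
\end{theorem}

{\bf Proof of Theorem \ref{main}.} Take a dense sequence $\hat\gamma^1,\hat\gamma^2,\dots$ in $\mathcal R$, and put
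$$
\varphi^-(\rho,y_0):=\sum_{j\ge1}2^{-j}\liminf_{T\to\infty,\ y\to y_0}{\rm dist}\big(\hat\gamma^j,\M^\rho_T(y)\big),
$$
where $y=y_0$ is allowed. Define $\varphi^+$ in the same way with upper limits. As functions of $y_0$, $\varphi^-$ is lower semicontinuous and $\varphi^+$ is upper semicontinuous. Call $(\rho,y_0)$ regular if $\varphi^-(\rho,y_0)=\varphi^+(\rho,y_0)$.

Applying Theorem \ref{comp} term by term, along sequences that realize the lower and upper limits, we get
\begin{equation}\label{inter}
\varphi^+(\rho',y_0)\le\varphi^-(\rho,y_0)\qquad\hbox{for }\rho<\rho'.
\end{equation}
Thus the open intervals $(\varphi^-(\rho,y_0),\varphi^+(\rho,y_0))$, $\rho\in I$, are disjoint. Only countably many of them are nonempty, which proves (a).

Integrate (\ref{inter}) against a finite measure equivalent to Lebesgue measure on $D^\circ$. The same argument shows that, for all but countably many $\rho$, we have $\varphi^-=\varphi^+$ a.e. The set on which this equality holds is a $G_\delta$ by semicontinuity, and it is dense because it has full measure. This proves (b).

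In the situation of (c), the $1$-Lipschitz functions ${\rm dist}(\cdot,\M^\rho_T(y_0))$ converge on a dense set, and hence uniformly. The Hausdorff distance between two sets is the uniform distance between their distance functions. Therefore the sets converge to a nonempty compact set $\LL$, and (\ref{lim}) follows from the continuity of $\Phi_{\theta,k}$. Dilation by $c$ is a homeomorphism of $\mathcal R$ that maps $\M^\rho_T(y_0)$ onto $\M^\rho_{cT}(y_0)$, so it preserves $\LL$. For $\theta\in C^1_c(0,\infty)$ and $\phi\in C^1$, integration by parts gives $\Phi_{\theta,\nabla\phi f}=O(1/T)$ on $\M^\rho_T(y_0)$. This functional therefore vanishes on $\LL$. Using a countable dense family of functions $\phi$, we obtain $\gamma_s\in W$ a.e.

To prove (d), let $\gamma\in\LL$ and $c_\gamma(s):=\int_0^s\int k\,d\gamma_t\,dt$. Dilation invariance gives $c_\gamma(s)\ge sV$. Hence
$$
\int_0^\infty e^{-s}\int k\,d\gamma_s\,ds=\int_0^\infty e^{-s}c_\gamma(s)\,ds\ge V,
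$$
with equality exactly when $c_\gamma(s)=sV$ for all $s$. The minimum of the left side over $\LL$ is $h$. \hf

\section{Change of the Time Scale}

We first work in $\R^N$. Write $\sz a:=1+|a|$ and $\sigma(z):=\big(z_i/(1+|z_i|)\big)_{i\le N}$. Let $\Omega$ be a measurable space, let $p,G:\Omega\to\R^N$ be bounded and measurable, and let $q$ be a bounded measurable function on $\Omega$ with values in a finite dimensional space.

An {\em $\ve$-arc} of duration $T$ is a Lipschitz curve $z:[0,T]\to\R^N$, together with a measurable $\omega:[0,T]\to\Omega$, such that
$$
|\sigma(z(t))-p(\omega(t))|\le\ve,\qquad |z'(t)-G(\omega(t))|\le\ve\qquad\hbox{a.e.}
$$
Its {\em mean} is $\frac1T\int_0^Tq(\omega(t))\,dt$. Concatenations of $\ve$-arcs are $\ve$-arcs.

The {\em type} of a vector $w$ is the array
$$
\tau(w):=\Big(\frac{w_i}{1+\max\{|w_i|,|w_j|\}}\Big)_{i,j},
$$
and we put $\Delta(w,w'):=|\tau(w)-\tau(w')|$. The following fact is immediate from the formula.

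(T) A sequence $\tau(w_\nu)$ converges if and only if every coordinate of $w_\nu$ converges in $[-\infty,\infty]$ and, for any two coordinates with infinite limits, the ratio of their moduli converges in $[0,\infty]$. These limits and $\lim\tau(w_\nu)$ determine each other.

\begin{lemma}\label{resc}
For every $\delta>0$ there is $K(\delta)$ such that, for all $a\in\R^N$ and all $T,T'\ge K(\delta)$, some $a'\in\R^N$ satisfies $\Delta((a,T),(a',T'))\le\delta$.
\end{lemma}

{\bf Proof.} Otherwise there are counterexamples with $T_\nu,T'_\nu\to\infty$ and with $\tau(a_\nu,T_\nu)$ convergent. Group the unbounded coordinates of $(a_\nu,T_\nu)$ into classes of comparable growth, and number the classes $1,2,\dots$ in increasing order of growth. Let $T_\nu$ belong to class $l_0$. In each class $l$, let $s_{l,\nu}$ be the modulus of one fixed coordinate, with $s_{l_0,\nu}=T_\nu$. Multiply the coordinates of class $l$ by $(T'_\nu)^{l/l_0}/s_{l,\nu}$, and leave the bounded coordinates unchanged. By (T), the resulting vectors $(a'_\nu,T'_\nu)$ have the same limit type. This is a contradiction. \hf

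The next proposition is the core of the paper. It says that, up to an arbitrarily small error, an arc can be reproduced between any end points of the same types. The two ends may be changed independently of each other, and the induction relies on this.

\begin{proposition}\label{sim}
Let $P_\nu$ be $0$-arcs from $a_\nu$ to $b_\nu$ of duration $T_\nu$, with $\sz{a_\nu}=O(T_\nu)$. Let $a'_\nu,b'_\nu\in\R^N$ and $T'_\nu>0$ satisfy
$$
\Delta\big((a_\nu,T_\nu),(a'_\nu,T'_\nu)\big)\to0,\qquad
\Delta\big((b_\nu,T_\nu),(b'_\nu,T'_\nu)\big)\to0 .
$$
Then, for every $\ve>0$ and all large $\nu$, there is an $\ve$-arc from $a'_\nu$ to $b'_\nu$ of duration $T'_\nu$ whose mean is within $\ve$ of the mean of $P_\nu$.
\end{proposition}

{\bf Proof.} We use induction on $N$, for all data $\Omega,p,G,q$ at once. For $N=0$ a linear change of time suffices. Let $N\ge1$, $\ve\le1$ and $M:=1+\sup|G|$. The hypotheses pass to subsequences, so it is enough to find the arcs along a subsequence. We may thus assume that the types of $(a_\nu,T_\nu)$ and $(b_\nu,T_\nu)$ converge, and that the means converge.

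{\em Part 1. Two special cases.}

(i) Suppose that $T_\nu$ is bounded. It is also bounded away from zero, $a_\nu$ and $b_\nu$ are bounded, and $a'_\nu-a_\nu$, $b'_\nu-b_\nu$, $T'_\nu-T_\nu$ tend to zero. Change time linearly in $P_\nu$, and add to $z$ the affine function of time that corrects its end points. The errors tend to zero and the mean is unchanged.

(ii) Suppose that $T_\nu\to\infty$ and $|a_\nu|\ge2MT_\nu$. After passing to a subsequence, and up to a permutation and a sign, $|a_\nu|=a_{\nu,N}$. Along $P_\nu$ we have $z_N\ge MT_\nu$. So for large $\nu$ the function $\omega$ takes values a.e.\ in $\Omega_1:=\{|p_N-1|\le\ve/2\}$.

Apply the induction hypothesis to the first $N-1$ coordinates, with $\Omega_1$, $(q,G_N)$ and $\ve/2$ in place of $\Omega$, $q$ and $\ve$. This gives $N-1$ coordinates of the new arc and a function $\tilde\omega$. Define the last coordinate as
$$
a'_{\nu,N}+\int_0^tG_N(\tilde\omega(s))\,ds+\kappa t,
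$$
with $\kappa$ chosen so that it ends at $b'_{\nu,N}$. The mean of $G_N$ on $P_\nu$ is $(b_{\nu,N}-a_{\nu,N})/T_\nu$. By (T), this differs from $(b'_{\nu,N}-a'_{\nu,N})/T'_\nu$ by $o(1)$. Hence $|\kappa|\le\ve$ for large $\nu$. The last coordinate is then at least $a'_{\nu,N}-MT'_\nu\ge(M-o(1))T'_\nu$, which tends to infinity. So its image under $\sigma$ is within $\ve$ of $p_N(\tilde\omega)$, as required.

{\em Part 2. Steps and their copies.}

From now on, $T_\nu\to\infty$, and hence $T'_\nu\to\infty$. Choose $C$ such that $\sz{z(t)}\le CT_\nu$ along every $P_\nu$, and put $c:=\min\{1/C,1/(16M)\}$. A {\em step} is a $0$-arc with
$$
c\le\int\frac{dt}{\sz{z(t)}}\le2c .
$$
Each $P_\nu$ is a finite concatenation of steps. Along a step, $\log\sz z$ varies by at most $1/8$. The duration $t$ of a step starting at $a$ satisfies
\begin{equation}\label{dur}
\tfrac c2\sz a\le t\le4c\sz a .
\end{equation}
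In particular, $2Mt\le|a|$ when $|a|\ge1$. Put $\Delta_\ell(a,w):=\Delta\big((a,\sz a),(w,e^\ell\sz a)\big)$. There is $\delta\in(0,1)$ with the following property.

(S) Given a step from $a$ to $b$ of duration $t$, suppose that
$$
\Delta_\ell(a,w)\le\delta,\qquad \Delta_{\ell'}(b,w')\le\delta,\qquad|\ell'-\ell|\le\delta,\qquad|\log(t'/t)-\ell|\le\delta .
$$
Then there is an $\ve$-arc from $w$ to $w'$ of duration $t'$ whose mean is within $\ve$ of that of the step.

Indeed, take counterexamples with $\delta\to0$. Along a subsequence, the types of $(a,\sz a)$ and $(b,\sz b)$ converge, and $t/\sz a$ and $t/\sz b$ have positive finite limits. The ratios $t'/(e^\ell\sz a)$ and $t'/(e^{\ell'}\sz b)$ have the same limits. By (T), $\Delta((a,t),(w,t'))\to0$ and $\Delta((b,t),(w',t'))\to0$. One of the cases of Part 1 now applies and gives a contradiction.

We call the arc in (S) a {\em copy} of the step with {\em lift} $\ell$ and {\em nominal duration} $e^\ell t$. The actual durations $t'$ will be chosen at the end.

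{\em Part 3. Loops and spirals.}

Partition the cube containing the types into $Q$ sets of diameter at most $\delta/2$. Consider a concatenation of steps with nodes $z_0,\dots,z_J\in\R^N$, where step $j$ goes from $z_j$ to $z_{j+1}$ in time $t_j$. The {\em height} of node $j$ is $H_j:=\log\sz{z_j}$. Its {\em color} is the set of the partition that contains $\tau(z_j,\sz{z_j})$. Its {\em label} is the pair formed by its color and $\lfloor2H_j/\delta\rfloor$. The node is {\em high} if $H_j\ge H_*:=\log K(\delta/2)$.

Let $z_j[\ell]$ denote a chosen point with $\Delta_\ell(z_j,z_j[\ell])\le\delta/2$. Such a point exists for $\ell=0$. By Lemma \ref{resc}, it exists for every $\ell\ge0$ if the node is high.

Suppose that nodes $i<j$ have the same color. Then $\Delta_{\ell'+H_i-H_j}(z_j,z_i[\ell'])\le\delta$. By (S), copies of the steps $i,\dots,j-1$ with lift $\ell$ lead successively through the points
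\begin{equation}\label{turn}
z_i[\ell],\ z_{i+1}[\ell],\ \dots,\ z_{j-1}[\ell],\ z_i[\ell']\qquad\hbox{whenever }\ |\ell'-\ell-(H_j-H_i)|\le\delta,
\end{equation}
provided that these points are defined. Call such a pair $(i,j)$ a {\em rise} if $H_j-H_i\ge-\delta/2$, a {\em fall} if $H_j-H_i\le\delta/2$, and a {\em loop} if it is both. Two nodes with the same label form a loop. For a loop, (\ref{turn}) with $\ell=\ell'=0$ is a closed path, which can be repeated any number of times.

Let $(i,j)$ be a rise whose nodes $i,\dots,j$ are high. In (\ref{turn}), the increment $\ell'-\ell$ can be any number in
$$
[H_j-H_i+3\delta/4,\ H_j-H_i+\delta]\subset[\delta/4,\infty).
$$
Every sufficiently large number is a sum of such increments. By iterating (\ref{turn}), we can thus go from $z_i[\ell_1]$ to $z_i[\ell_2]$ whenever $\ell_1\ge0$ and $\ell_2-\ell_1$ is large enough. Likewise, a fall with high nodes leads from $z_i[\ell_1]$ to $z_i[\ell_2]$ whenever $\ell_2\ge0$ and $\ell_1-\ell_2$ is large enough. We call these paths {\em spirals}. The nominal duration of a spiral is at most
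\begin{equation}\label{spiral}
C_0\,e^{\max\{\ell_1,\ell_2\}}(t_i+\dots+t_{j-1}),\qquad C_0:=(1-e^{-\delta/4})^{-1}.
\end{equation}

Put $B:=Q+2$. We need two counting facts.

(F1) Steps whose initial nodes have distinct labels and heights at most $H$ have total duration at most $C_1e^H$, where $C_1$ depends only on $c,\delta,Q$.

(F2) If $i_0<j_0$ and $H_{j_0}\ge H_{i_0}+B$, there is a rise $(i,j)$ with $i_0<i<j<j_0$. If instead $H_{j_0}\le H_{i_0}-B$, there is such a fall.

For (F1), use (\ref{dur}) and sum a geometric series for each color. For (F2), take the first node after $i_0$ of height at least $H_{i_0}+l$, for each $l=1,\dots,Q+1$. These nodes precede $j_0$ and have strictly increasing heights, and two of them share a color. Falls are found in the same way.

{\em Part 4. Choice of one long arc.}

Call the initial end {\em bounded} if $a_\nu$ is bounded, {\em large} if $\lim\sz{a_\nu}/T_\nu>0$, and {\em intermediate} otherwise. Classify the terminal end in the same way. By (T), the primed sequences have the same classification and the same limits of these ratios.

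Fix a small $\zeta>0$, to be specified in terms of $\ve,c,\delta,Q$ and $\sup|q|$ only. In particular, we require $3C_1\zeta<1$. Choose $\kappa\in(0,\zeta)$ smaller than the limit ratios at the large ends, if there are any. Consider $\lceil1/\zeta\rceil$ adjacent open intervals of heights, each of length $B$, the top one ending at $\log(\kappa T_\nu)$. We call them {\em bands}.

We now fix one index $\nu_0$, and we will use the single arc $P:=P_{\nu_0}$ for all large $\nu$. Let $T:=T_{\nu_0}$, and let $z_0,\dots,z_J$ be the nodes of $P$. We take $\nu_0$ so large that:
\begin{itemize}
\item all bands lie above $H_*$;
\item large ends of $P$ lie above all bands, and its other ends lie below all bands;
\item intermediate ends of $P$ have height at least $H_*+B$;
\item the mean of $P$ is within $\ve$ of the mean of $P_\nu$ for all $\nu\ge\nu_0$.
\end{itemize}
There is one further requirement on $\nu_0$. Put $L:=\log(T'_\nu/T)$. Let $L_a$ be $0$, $L$ or $\log(\sz{a'_\nu}/\sz{z_0})$ according as the initial end is bounded, large or intermediate. Define $L_b$ similarly. By (T), $\Delta_{L_a}(z_0,a'_\nu)$ and $\Delta_{L_b}(z_J,b'_\nu)$ tend to zero as $\nu_0,\nu\to\infty$. So, for large $\nu_0$ and all large $\nu$, we may make the choices
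$$
z_0[L_a]=a'_\nu,\qquad z_J[L_b]=b'_\nu .
$$
From here on, $P$ is fixed and $\nu\to\infty$. Then $L\to\infty$. If the initial end is intermediate, then $L_a\to\infty$ and $L-L_a\to\infty$. The same holds for $L_b$.

One of the bands, say $(\beta,\beta+B)$, satisfies
\begin{equation}\label{band}
\sum_{j<J:\ \beta<H_j<\beta+B}t_j\le\zeta T,\qquad e^{\beta+B}\le\zeta T .
\end{equation}
A {\em crossing} is a run of consecutive nodes that starts on one side of this band, ends on the other side, and has all its other nodes inside the band. Upward and downward crossings alternate. By (F2), we can select in each crossing a pair $(i,j)$ with nodes inside the band, which is a rise for an upward crossing and a fall for a downward one. Call $i$ the {\em switch} of the crossing. By (\ref{dur}) and (\ref{band}), the number $S$ of switches satisfies
\begin{equation}\label{count}
Se^\beta\le2\zeta T/c .
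\end{equation}
The switches cut $P$ into $S+1$ stretches, which are alternately {\em upper} and {\em lower}. All heights in an upper stretch exceed $\beta$, and all heights in a lower stretch are less than $\beta+B$. An end of $P$ belongs to an upper stretch exactly when it is large.

{\em Part 5. Construction of the new arc.}

We follow the steps of $P$ in order, using lift $L$ on the upper stretches and lift $0$ on the lower ones. At each switch, we change the lift by the spiral of the selected pair. This joins $a'_\nu$ to $b'_\nu$ unless an end is intermediate. For intermediate ends, we modify the construction as follows.

Suppose that the initial end is intermediate, so that the first stretch is lower. If this stretch contains a fall, take the fall $(i,j)$ with the least $j$. By (F2), the nodes $0,\dots,j$ have heights above $H_0-B$, so they are high. Give the steps $0,\dots,i-1$ lift $L_a$, and at node $i$ pass from $L_a$ to $0$ by the spiral of this fall. If the stretch contains no fall, all its nodes are high by (F2). In that case, give all its steps lift $L_a$, and at the first switch pass from $L_a$ to $L$. In both cases, the steps given lift $L_a$ start at nodes with distinct labels. By (F1) and (\ref{band}), they take time at most $C_1\zeta T$ in $P$.

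Suppose that the terminal end is intermediate. If the last stretch contains a rise, take the rise $(i',j')$ with the greatest $i'$. By (F2), the nodes $i',\dots,J$ have heights above $H_J-B$, so they are high. At node $i'$ pass from $0$ to $L_b$ by the spiral of this rise, and give the steps $i',\dots,J-1$ lift $L_b$. If the stretch contains no rise, all its nodes are high. In that case, give all its steps lift $L_b$, and at the last switch pass from $L$ to $L_b$. Apart from the first one, the steps given lift $L_b$ start at nodes with distinct labels. Together they take time at most $2C_1\zeta T$ in $P$.

Since $3C_1\zeta<1$, these end pieces cannot cover $P$. Therefore, if there is no switch, the fall or rise needed above does exist, and $i<i'$ when both ends are intermediate. So the two modifications are always possible and do not interfere with each other.

It remains to lengthen the part of each lower stretch that still has lift $0$. Start at its first node $i$, and let $j$ be the last node of this part that has the same label as $i$. If $j>i$, insert at node $i$ the closed path of the loop $(i,j)$, repeated $\lfloor e^L\rfloor$ times. If $j$ is not the final node of the part, call step $j$ {\em unrepeated} and resume at node $j+1$. The unrepeated steps of one stretch start at nodes with distinct labels. By (F1), they take time at most $C_1e^{\beta+B}$ in $P$.

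We now have a finite chain of copies from $a'_\nu$ to $b'_\nu$. Let $\hat t_j$ be the total nominal duration of all copies of step $j$. Apart from the spirals, $e^{-L}\hat t_j\to t_j$ for the steps in upper stretches and in repeated loops. Again apart from the spirals, $e^{-L}\hat t_j\to0$ for the unrepeated steps and for the steps of the end pieces. The spirals in the end modifications have nominal duration $o(e^L)$. The spirals at the switches use disjoint sets of steps that start in the band. By (\ref{spiral}) and (\ref{band}), their total nominal duration is at most $C_0e^L\zeta T$. Hence, using (\ref{band}) and (\ref{count}),
$$
\limsup_{\nu\to\infty}\sum_j\Big|\frac{\hat t_j}{T'_\nu}-\frac{t_j}T\Big|
\le\frac{(S+1)C_1e^{\beta+B}}T+3C_1\zeta+C_0\zeta
\le\Big(\frac{2C_1e^B}c+4C_1+C_0\Big)\zeta .
$$
The last constant does not depend on $\zeta$ or on $\nu_0$. If $\zeta$ was chosen small enough, the factor $T'_\nu/\sum_j\hat t_j$ lies in $[e^{-\delta},e^\delta]$ for large $\nu$. By (S), we can give every copy its nominal duration multiplied by this factor.

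The result is an $\ve$-arc from $a'_\nu$ to $b'_\nu$ of duration exactly $T'_\nu$. Its mean differs from that of $P$ by at most $\ve+O(\zeta)$, and hence from that of $P_\nu$ by at most $3\ve$ for small $\zeta$. Since $\ve$ is arbitrary, the induction is complete. \hf

\bigskip

We return to the control system. Fix $\rho\in I$, and take
$$
N=m+n,\qquad\Omega=(Y_\rho\cap D^\circ)\times U_\rho,\qquad p(y,u)=\sigma(Z(y)),
$$
with $G$ as in Section 3. A piece of an admissible process in $D^\circ$ gives a $0$-arc, with $z=Z(y)$ and $\omega=(y,u)$. An $\ve$-arc need not lie in the image of $Z$, so we have to project it back.

\begin{lemma}\label{proj}
Let {\rm (A1)} and {\rm (A2)} hold. For every $\delta>0$ there is $\ve>0$ with the following property. For every $\ve$-arc $(z,\omega)$ of any duration, with $\omega=(\bar y,u)$, there is a $\delta$-process $(y,u)$ with $|y-\bar y|\le\delta$ a.e. If $z(0)=Z(y^0)$ for some $y^0\in D^\circ$, then $y(0)=y^0$.
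\end{lemma}

{\bf Proof.} Let $r=(r_1,\dots,r_n)$, and let $R$ be its Jacobian matrix. For $(w,s)\in\R^m\times\R^n$, consider the equations
$$
r_i\big(w+R(w)^\top\mu\big)=s_i\,e^{-s_i\mu_i},\qquad i=1,\dots,n,
$$
for the unknown $\mu\in\R^n$. When $s=r(w)$, they are solved by $\mu=0$. The Jacobian in $\mu$ at this solution is $RR^\top+{\rm diag}(r_i^2)$, which is positive definite on $D$ by (A1). The implicit function theorem gives a $C^1$ solution $\mu(w,s)$ near the compact set $\{(w,r(w)):w\in Y\}$, with $\mu(w,r(w))=0$ for all $w$ near $Y$. Consequently, the derivative of $\mu$ at $(\bar y,r(\bar y))$ annihilates the vector
$$
X(\bar y,u):=(f,Rf)(\bar y,u)=(f,r_1g_1,\dots,r_ng_n)(\bar y,u).
$$

Write $z=(w,x)$ and $s_i=e^{x_i}$. Below, $o(1)$ refers to $\ve\to0$ and is uniform over all arcs and a.e.\ $t$. Since $\bar y$ is bounded and each $\log r_i(\bar y)$ is bounded above, the definition of an $\ve$-arc gives
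$$
(w,s)=(\bar y,r(\bar y))+o(1),\qquad (w',s')=X(\bar y,u)+o(1).
$$
Thus $\mu(t):=\mu(w(t),s(t))$ is well defined and Lipschitz, and both $\mu$ and $\mu'$ are $o(1)$. Put $y:=w+R(w)^\top\mu$. Then $r_i(y)>0$ and
$$
Z(y)=z+\big(R(w)^\top\mu,\,-s_1\mu_1,\dots,-s_n\mu_n\big).
$$
It follows that $y=\bar y+o(1)$ and $\frac d{dt}Z(y)=G(\bar y,u)+o(1)$. By (A2), $y$ stays in $Y$ for small $\ve$. Uniform continuity of $G$ on $Y\times U$ now shows that $(y,u)$ is a $\delta$-process. Finally, $z(0)=Z(y^0)$ implies $\mu(0)=0$, and hence $y(0)=y^0$. \hf

\bigskip

{\bf Proof of Theorem \ref{comp}.} The functionals $\Phi_{\theta,q}$ in which $\theta$ is the indicator of an interval with rational ends separate the points of the compact space $\mathcal R$. It is therefore enough to fix an integer $l$ and a continuous vector function $q$ on $Y\times U$, and to match the averages of $q$ over the intervals $[j/l,(j+1)/l]$, $0\le j<l^2$, to any prescribed accuracy for all large $\nu$.

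Cut the process that generates $\gamma^\nu$ at the times $jT_\nu/l$. This gives $l^2$ consecutive $0$-arcs, with end points $a_{\nu,j}=O(T_\nu)$ and $a_{\nu,0}=Z(y_\nu)$. Put $a'_{\nu,0}:=Z(y'_\nu)$. Using Lemma \ref{resc}, choose the other points $a'_{\nu,j}$ so that
$$
\Delta\big((a_{\nu,j},T_\nu/l),(a'_{\nu,j},T'_\nu/l)\big)\to0 .
$$
This also holds for $j=0$, because both initial points tend to $Z(y_0)$.

Take $\ve_1>0$ so small that the closed $2\ve_1$-neighborhood of $Y_\rho$ in $D$ lies in $Y_{\rho'}$. Let $\delta\le\ve_1$ correspond to $\ve_1$ in (A3), and let $\ve\le\ve_1$ correspond to $\delta$ in Lemma \ref{proj}. For large $\nu$, Proposition \ref{sim} joins the consecutive points $a'_{\nu,j}$ by $\ve$-arcs of duration $T'_\nu/l$, whose means are within $\ve$ of the original ones. Lemma \ref{proj} turns their concatenation into a $\delta$-process starting at $y'_\nu$.

Apply (A3) on each of the unit intervals that make up $[0,\lfloor lT'_\nu\rfloor]$. End points are preserved, so we obtain one solution, with controls in $U_{\rho'}$ and states in $Y_{\rho'}$. By viability, it extends to an admissible process. Its averages of $q$ differ from the required ones by at most $\ve_1$, plus the modulus of continuity of $q$ at $2\ve_1$, plus $O(1/T'_\nu)$. Since $\ve_1$ is arbitrarily small, the proof is complete. \hf

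\section{Examples}

Our first example shows that Theorem \ref{main} cannot be obtained from strong duality or from uniform convergence. Consider the system
\begin{equation}\label{ex}
\begin{aligned}
y_1'&=y_1\big((y_1-1)(2-y_1)+e_1(y)+v_1\big),\\
y_2'&=y_2\big(2y_1-3-y_2+e_2(y)+v_2\big),\qquad |v|\le\rho,
\end{aligned}
\end{equation}
with $Y_\rho=[0,3+\rho]\times[0,4+\rho]$ and the linear cost $k=2-y_1+y_2$. Here $e$ is an arbitrary small Lipschitz perturbation.

Holding $y_1$ near its unstable level $1$ depletes $y_2$. Releasing $y_1$ is irreversible, and it gives a period of low cost that lasts until $y_2$ recovers. This mechanism and the numbers $1/2$ and $3/4$ below are those of the examples in \cite{LS,OV,QR,Sh}. Here they occur for an open set of systems and of initial states.

\begin{proposition}\label{gap}
There are $C,\rho_0>0$ with the following property. Let $0<\rho<\rho_0$ and $\sup|e|\le\rho/2$, and let $y_0$ satisfy $|y_{0,1}-1|<\rho/4$ and $0<y_{0,2}<4$. Then all cluster points of $V^\rho_T(y_0)$ as $T\to\infty$ lie in $[\frac12-C\rho,\frac12]$, and all cluster points of $h^\rho_\lambda(y_0)$ as $\lambda\downarrow0$ lie in $[\frac34-C\rho,\frac34]$. The LP values for $Y_\rho,U_\rho$ satisfy
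$$
d^*(y_0)\le0,\qquad k^*(y_0)\ge1-6\rho .
$$
\end{proposition}

{\bf Proof.} Put $w:=e(y)+v$. We always have $|w|\le2\rho$, and every value with $|w|\le\rho/2$ can be realized. For small $\rho$, the set $Y_\rho$ is forward invariant. Terms $O(1)$ below may depend on $\rho$ and $y_0$.

{\em Upper estimates.} Keep $w_2=0$. Steer $y_1$ to $1$ and hold it there until a large time $t_0$. Then use $w_1=\rho/2$ for one unit of time, and $w_1=0$ afterwards, so that $y_1$ increases to $2$ exponentially fast. We have $\log y_2\le-t+O(1)$ for $t\le t_0$ and $\log y_2\le t-2t_0+O(1)$ for $t\ge t_0$. Also, $y_2\le1$ after a bounded time. Hence $k\le1-1_{[t_0,2t_0]}$, up to a nonnegative error whose integral is $O(1)$. The choices $t_0=T/2$ and $t_0=(\log2)/\lambda$ give the upper bounds $1/2$ and $3/4$.

Moreover, $y(3t_0/2)\to(2,0)$ as $t_0\to\infty$. So every $\psi$ in (\ref{dual}) satisfies $\psi(2,0)\ge\psi(y_0)$. At $y=(2,0)$ with $w=0$, both $f$ and $k$ vanish. Thus $d^*(y_0)\le0$.

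{\em Lower estimates.} For small $\rho$, we have $|(y_1-1)(2-y_1)|\ge3\rho$ whenever $y_1$ is at distance at least $4\rho$ from both $1$ and $2$. Hence $y_1\le2+4\rho$ and $k\ge-4\rho$ along every process. Let $t_0$ be the first time at which $y_1=1+4\rho$. Before $t_0$, we have $k\ge1-4\rho$.

If $t_0<\infty$, then $y_1\ge1-4\rho$ at all times, and $y_1\ge2-4\rho$ after a time $t_1=t_0+O(1)$. The function $x=1/y_2$ satisfies $x'=1-(2y_1-3+w_2)x$. Therefore
$$
x'\le1+(1+10\rho)x\quad\hbox{for }t\le t_1,\qquad x'\le1-(1-10\rho)x\quad\hbox{for }t\ge t_1 .
$$
With $\kappa:=2/(1-10\rho)$, it follows that $y_2\ge1-11\rho$ for $t\ge\kappa t_0+O(1)$. Consequently,
$$
k\ge1-15\rho-1_{[t_0,\,\kappa t_0+O(1)]} .
$$
The interval $[t_0,\kappa t_0]$ occupies at most the fraction $1-1/\kappa=\frac12+5\rho$ of $[0,T]$. Its discounted weight is at most $\max_{0\le a\le1}(a-a^\kappa)=\frac14+O(\rho)$. This gives both lower bounds.

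{\em The primal value.} Let $(\gamma,\xi)$ be feasible. For $\phi=\log(y_2+\ve)$, extended from $Y_\rho$ as a $C^1$ function, $\nabla\phi\,f$ is bounded uniformly in $\ve$. Letting $\ve\downarrow0$ in (\ref{primal}), we get $\gamma\{y_2=0\}=0$.

Next use $\gamma\in W$. A test function of $y_1$ whose derivative is positive on $(1+4\rho,2-4\rho)$ and zero elsewhere shows that this strip has no mass. Let $\chi(y_1)$ be smooth, equal to $0$ for $y_1\le1.4$ and to $1$ for $y_1\ge1.6$. Testing with $\chi(y_1)\log(y_2+\ve)$ and letting $\ve\downarrow0$ gives
$$
\int\chi(y_1)(2y_1-3-y_2+w_2)\,d\gamma=0 .
$$
Outside the strip, $k+\chi(y_1)(2y_1-3-y_2+w_2)\ge1-6\rho$. Hence $\int k\,d\gamma\ge1-6\rho$. \hf

\bigskip

Decrease $\rho_0$ if necessary, and fix any $e$ with $2\sup|e|<\rho_0$. Theorem \ref{main} applies to (\ref{ex}) with $I=(2\sup|e|,\rho_0)$. For all but countably many $\rho\in I$ and almost every $y_0$ in the open set of Proposition \ref{gap}, both limits exist and
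$$
d^*(y_0)\;<\;\lim_{T\to\infty}V^\rho_T(y_0)\;<\;\lim_{\lambda\downarrow0}h^\rho_\lambda(y_0)\;<\;k^*(y_0).
$$

Our second example is the controlled May--Leonard system
$$
y_i'=y_i(1-y_i-\alpha y_{i+1}-\beta y_{i+2}+v_i),\qquad i\in\mathbb Z/3\mathbb Z,
$$
where $0<\beta<1<\alpha$ and $\alpha+\beta>2$. Let $v$ range over the Euclidean ball of radius $\rho\in(0,1)$, and take the forward invariant sets $Y_\rho=[0,2+\rho]^3$. For $v=0$, positive solutions off the diagonal approach a heteroclinic cycle, and their time averages do not converge \cite{Ga,ML}. By Theorem \ref{main}, for each $y_0\in(0,2]^3$ and all but countably many $\rho$, the optimal averages converge for every continuous cost. Thus an arbitrarily weak control restores convergence.

Finally, add the equation $y_4'=y_4+v_4$ and the constraint $|y_4|\le\rho$, and let $v$ range over the Euclidean ball of radius $\rho$ in $\R^4$. Assumptions (A1)--(A3) still hold, with $D=[0,\infty)^3\times\R$. If $y_4(0)=\rho$, the only admissible control is $v=(0,0,0,-\rho)$. The first three coordinates are then uncontrolled, and off the diagonal the Ces\`aro limit fails to exist for a suitable linear cost. Hence the restriction to regular pairs in Theorem \ref{main} cannot be removed.

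\end{document}
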